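# The Price of Side Information: A Cube-Root Law for Efficient Learning of Prediction Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel, Shalev-Shwartz and Singer proposed to predict a binary sequence by adding a linear function of an input vector to the output of a prediction suffix tree (PST). Each of the two parts can be learned in polynomial time with logarithmic regret. Given unlimited time so can their sum: with $n$ input coordinates, $k$ leaves and $T$ rounds, the regret is $O(n\log T+k\log(2T/k))$. We show that polynomial-time learning of the sum obeys a different law. We give a polynomial-time algorithm with regret $O(n\log T+k^{2/3}T^{1/3}\log^2(2T/k))$ on every sequence, and we prove conditional lower bounds with the same exponents. Under the standard noisy XOR assumption, the best regret per round that is efficiently achievable against trees with $\rho T$ leaves is $\rho^{2/3}$, up to powers of $\log(1/\rho)$. Unlimited time gives $O(\rho\log(1/\rho))$. The gap persists when the input dimension is polynomially smaller than the tree. The lower bounds apply to all predictors, whatever their internal representation.

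## 1 Introduction

A prediction suffix tree forecasts the next symbol of a sequence from a context of variable length. In many applications each symbol is also accompanied by a vector of side information. Dekel, Shalev-Shwartz and Singer [10] combined the two sources by adding a linear score to the score of the tree. They sought an efficient algorithm that competes with the best such hypothesis in hindsight, with no prior bound on the shape of its tree.

Each part is well understood in isolation. Context tree weighting has regret $O(k\log(2T/k))$ against all trees with $k$ leaves [22, 23], and linear predictors in $\mathbb R^n$ admit regret $O(n\log T)$ [21, 14]. Both guarantees are attained in polynomial time. For the sum, however, the shared weight vector couples the leaves, and the recursion behind context tree weighting breaks down.

Two remedies are available. One is to treat the entire hypothesis as a linear predictor with a bounded norm [10, 11, 15]. This leads to a constant competitive ratio or to regret of order $\sqrt T$, with a norm that can be exponential in the depth of the tree. The other is to give each leaf a private weight vector, as in [18]. This restores the recursion, but the regret becomes $O(nk\log T)$, so nothing is gained from sharing. We ask how much an efficient algorithm must pay for the tree if it pays for the weight vector only once.

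On round $t=1,\dots,T$ the algorithm receives $\mathbf x_t\in\mathbb R^n$ with $\|\mathbf x_t\|\le1$, outputs a score $z_t\in\mathbb R$, and observes $y_t\in\{-1,+1\}$. The horizon $T\ge2$ is known. We put $y_t=+1$ for $t\le0$ and write $\mathbf y_i^j$ for $y_i,\dots,y_j$. A PST is a finite suffix-closed set of strings $\mathcal T$ in which every node $\mathbf s$ has either both of its children $+\mathbf s,-\mathbf s$ or neither. Exactly one leaf, denoted $\mathbf s(t)$, is a suffix of the symbols preceding round $t$. A hypothesis $h=(\mathbf w,\mathcal T,g)$ has the score

$$h_t=\mathbf w\cdot\mathbf x_t+g(\mathbf s(t)).\tag{1}$$

The hypotheses of [10] sum a contribution from each node along a path. They take the form of Eq. (1) once the tree is completed and the sums are recorded at its leaves.

Let $\mathcal H(n,k,B)$ consist of the hypotheses with $\|\mathbf w\|\le T$, at most $k$ leaves, and $|g|\le B$. The *regret* of a randomized algorithm against this class is the supremum of $\mathbb E\sum_t\ell(z_t,y_t)-\sum_t\ell(h_t,y_t)$ over all $h$ in the class and all streams fixed in advance. An algorithm is *efficient* if its running time is polynomial in $n$ and $T$.

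Our results hold for the logistic loss $\ell(z,y)=\ln(1+e^{-yz})$. They also hold for the squared hinge loss analyzed in [10], which we scale as $\ell(z,y)=\frac14\max\{0,1-yz\}^2$. Write $\ell_0=\ell(0,\pm1)\le\ln2$. We use three properties of these losses.

* **(P1)** The loss is nonnegative and convex in $z$. It satisfies $\ell'(0,y)=-y/2$ and $\ell(z+\xi,y)\le\ell(z,y)+\ell'(z,y)\xi+\xi^2/4$.
* **(P2)** For every $z$ we have $\frac12\sum_y e^{\ell_0-\ell(z,y)}\le1$.
* **(P3)** For every random variable $Z$ there is a score $z$ with $e^{-\ell(z,y)}\ge\mathbb E\,e^{-\ell(Z,y)}$ for both values of $y$.

For the logistic loss, (P2) is an equality and (P3) holds with $z=\ln\big(\mathbb Ee^{-\ell(Z,+1)}/\mathbb Ee^{-\ell(Z,-1)}\big)$. For the squared hinge loss, first clip scores to $[-1,1]$, which never increases the loss. Then (P2) reads $e^{-z^2/4}\cosh(z/2)\le1$, and (P3), with the same formula for $z$, is the mixability of the square loss [21].

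Sec. 2 gives an efficient algorithm that pays roughly $k^{2/3}T^{1/3}$ for the tree (Thm. 1). Sec. 3 turns any algorithm with smaller regret into a statistical test, and Sec. 4 applies this reduction three times. The noisy XOR assumption gives a matching lower bound for every constant ratio $k/T$ (Thm. 2). Subexponential hardness of learning parity with noise excludes regret $(n+k)\,\mathrm{polylog}\,T$ (Thm. 3). A less established assumption on planted vectors extends the matching bound to $k=T^{\alpha+o(1)}$ for every $\alpha\in(1/4,1)$ (Thm. 4). To our knowledge, neither the upper bound nor any computational lower bound was previously known for this class.

The closest lower bounds concern sparse linear regression. Zhang, Wainwright and Jordan [24] treat algorithms that must output a sparse vector. Buhai, Ding and Tiegel [7] and Kelner et al. [16] treat arbitrary predictors, assuming hardness of sparse PCA with a negative spike. Our use of random constraints follows Daniely, Linial and Shalev-Shwartz [9] and Daniely [8]. The sharp exponent comes from an identity for the Hamming code, which controls both how often a low-degree polynomial differs from parity and by how much.

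## 2 Learning PSTs in Polynomial Time

We first construct features, online, under which every small PST is a sparse linear function. One feature per suffix would not suffice, because our bound deteriorates with the number of features that are active on a round. We use instead trees that grow at geometrically decreasing speeds. Splitting a context after a fixed number of visits is an idea used by Ziv and Merhav [25].

For $j\ge0$, the tree $\mathcal L_j$ starts as a single leaf, the empty string. Round $t$ is assigned to the leaf $\mathbf c_j(t)$ of $\mathcal L_j$ that is a suffix of the past. Once a leaf has received $2^j$ rounds, its two children are added. Let $i_j(t)\in\{0,\dots,2^j-1\}$ count the earlier rounds assigned to $\mathbf c_j(t)$. Given $J\ge0$, let $\boldsymbol\phi_t$ be the indicator vector of the features

$$\big(j,\ \mathbf c_j(t),\ a,\ \lfloor i_j(t)/2^a\rfloor\big),\qquad 0\le a\le j\le J .$$

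A feature is thus a dyadic interval of the visits to one node. Exactly $F=(J+1)(J+2)/2$ features are active on each round.

**Lemma 1.** *Let $\mathcal T$ be a PST with at most $k$ leaves and leaf values $g$, and let $2^J\ge T/k$. For every output stream there is a vector $\boldsymbol\theta$ such that $\boldsymbol\theta\cdot\boldsymbol\phi_t=g(\mathbf s(t))$ for all $t\le T$. It has at most $5kF$ nonzero entries, each of which is a value of $g$.*

*Proof.* Call round $t$ *resolved at scale $j$* if $\mathbf c_j(t)$ is not an internal node of $\mathcal T$. Equivalently, $\mathbf s(t)$ is already a node of $\mathcal L_j$ on round $t$. Two facts follow.

(a) At most $k2^j$ rounds are unresolved at scale $j$, since $\mathcal T$ has fewer than $k$ internal nodes.

(b) If a round is resolved at scale $j$, then so is every later round with the same leaf of $\mathcal T$.

Let $j(t)$ be the largest $j\in\{1,\dots,J\}$ at which $t$ is resolved, or $0$ if there is none. The *cell* $(j,\mathbf c)$ is the set of rounds with $\mathbf c_j(t)=\mathbf c$. It *serves* those of its rounds that have $j(t)=j$. Every round is served by exactly one cell.

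A cell of scale $0$ contains at most one round. If a cell of scale $j\ge1$ serves some round, then all of its rounds are resolved at scale $j$ and share a leaf $\mathbf s$ of $\mathcal T$. By (b), the rounds it serves form an initial segment of the cell. In either case, the served rounds are a disjoint union of at most $j+1$ dyadic intervals. Give the corresponding features the weight $g(\mathbf s)$, where $\mathbf s$ is the common leaf, and give all other features weight zero. Then $\boldsymbol\theta\cdot\boldsymbol\phi_t=g(\mathbf s(t))$ for all $t$.

It remains to count the cells that serve a round. For $j<J$ let $U_j$ be the set of rounds unresolved at scale $j+1$, and let $U_J$ contain all rounds. Then $|U_j|\le2k2^j$, and every round served at scale $j$ lies in $U_j$. In particular, at most $2k$ cells serve at scale $0$.

Now let $(j,\mathbf c)$ be a serving cell with $j\ge1$, and suppose that $\mathbf c$ is not a leaf of $\mathcal T$. The parent of $\mathbf c$ received $2^j$ earlier rounds with the same leaf of $\mathcal T$, and by (b) they all lie in $U_j$. There are at most $2k$ such parents, so at most $k+4k$ cells serve at scale $j$. Summing $5k(j+1)$ over $j\le J$ gives $5kF$. $\square$

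The algorithm in Fig. 1 averages over linear predictors, with a Gaussian prior on $\mathbf w$ and a Laplace prior on $\boldsymbol\theta$. Its posterior is log-concave and can therefore be sampled, as in [14]. Cube-root rates are familiar from regression under total-variation constraints [5], and Laplace priors have been studied for related nonparametric problems [1].

> **input:** $J\ge0$, $\lambda\ge1$
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Receive $\mathbf x_t$ and compute $\boldsymbol\phi_t$ from $\mathcal L_0,\dots,\mathcal L_J$.
> 2. Over $\mathbf w$ and the features seen so far, draw $T^4$ samples from
> $$\pi_t(\mathbf w,\boldsymbol\theta)\propto\exp\Big(-\frac{\|\mathbf w\|^2}{2T^2}-\lambda\|\boldsymbol\theta\|_1-\sum_{s<t}\ell(\mathbf w\cdot\mathbf x_s+\boldsymbol\theta\cdot\boldsymbol\phi_s,y_s)\Big).$$
> 3. Let $Z$ be $0$ with probability $1/T$, and otherwise $\mathbf w\cdot\mathbf x_t+\boldsymbol\theta\cdot\boldsymbol\phi_t$ for a uniformly chosen sample.
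> 4. Output the score that (P3) assigns to $Z$. Receive $y_t$ and update the trees.

Figure 1: One copy of the algorithm.

The full algorithm runs one copy for each pair $(J,\lambda=2^i)$ with $0\le i\le J\le\lceil\log_2T\rceil$. It gives that copy the initial weight $2^{-J-1}/(J+1)$, multiplies the we�ight by $e^{-\text{loss}}$ after every round, and combines the scores by (P3).

**Theorem 1.** *The algorithm can be implemented efficiently. Simultaneously for all $k,B\ge1$ with $Bk\le T$, its regret against $\mathcal H(n,k,B)$ is at most*

$$\tfrac32\,n\ln T+O\big((Bk)^{2/3}\,T^{1/3}\ln^2(2T/k)\big).$$

*Proof.* Fix the streams and a competitor $h^\star=(\mathbf w^\star,\mathcal T^\star,g^\star)$ with cumulative loss $L^\star$. Consider the copy with $J=\lceil\log_2(T/k)\rceil$ and $\lambda\in[\lambda^\star,2\lambda^\star)$, where $\lambda^\star=(T/(Bk))^{1/3}$. Lemma 1 represents the tree of $h^\star$ by a vector with $\|\boldsymbol\theta^\star\|_1\le5BkF$.

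Suppose first that this copy applies (P3) to the exact posterior. Let $\pi$ be the prior on $\mathbf w$ and on all features that ever become active, and let $L(\mathbf w,\boldsymbol\theta)$ be the cumulative loss. The bounds given by (P3) telescope. Together with the variational formula for relative entropy, they give, for every distribution $Q$,

$$\sum_t\ell(z_t,y_t)\le-\ln\mathbb E_\pi e^{-L}\le\mathbb E_QL+\mathrm{KL}(Q\,\|\,\pi).\tag{2}$$

Under $Q$, let $\mathbf w\sim N(\mathbf w^\star,I/T)$, and independently let $\boldsymbol\theta-\boldsymbol\theta^\star$ follow the Laplace prior. Then

$$\mathrm{KL}(Q\,\|\,\pi)\le\tfrac32n\ln T+\tfrac12+\lambda\|\boldsymbol\theta^\star\|_1 .$$

The score on round $t$ has mean $h_t^\star$ and variance at most $1/T+2F/\lambda^2$. By (P1), $\mathbb E_QL\le L^\star+\frac14+TF/(2\lambda^2)$. The regret is therefore at most

$$\tfrac32n\ln T+1+F\Big(5\lambda Bk+\frac{T}{2\lambda^2}\Big)\le\tfrac32n\ln T+1+11F(Bk)^{2/3}T^{1/3}.$$

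We turn to sampling. Let $V$ be convex and $G$-Lipschitz on a ball of radius $R$ in $\mathbb R^p$. The density proportional to $e^{-V}$ on this ball can be sampled within total variation $\varepsilon$ in time polynomial in $p$, $GR$ and $\ln(1/\varepsilon)$ [19]. In our case $p\le n+TF$. The likelihood is at most $1$, and a neighborhood of the origin shows that its prior mean is at least $e^{-\mathrm{poly}(n,T)}$. The prior has exponential tails, so a ball of polynomial radius carries all but $T^{-8}$ of the posterior. On that ball the Lipschitz constant is polynomial. Each sample can thus be drawn efficiently with error $T^{-7}$.

Let $q_t$ be the posterior mean of $e^{-\ell(\mathbf w\cdot\mathbf x_t+\boldsymbol\theta\cdot\boldsymbol\phi_t,y_t)}$. By Hoeffding's inequality, the corresponding sample mean is at least $q_t-1/(2T)$, except with probability $O(T^{-3})$. Since $e^{-\ell_0}\ge1/2$, the score in Fig. 1 then satisfies $e^{-\ell(z_t,y_t)}\ge(1-1/T)q_t$. Its loss never exceeds $\ln(2T)$. Sampling therefore adds $O(1)$ to the expected cumulative loss.

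Finally, Eq. (2) applied to the finite set of copies shows that combining them adds $O(J+1)$. $\square$

The same argument shows what unlimited time achieves. Take $B=1$ and $k\le T$. Give each tree with $k'$ leaves the prior weight $2^{-(2k'-1)}$, and give its leaf values independent Laplace priors of rate $1$. In Eq. (2), let $Q$ select $\mathcal T^\star$ and perturb each value $g^\star(\mathbf s)$ by Laplace noise of rate $\sqrt{T/k}$. Each leaf contributes at most $1+\frac12\ln(T/k)$ to the relative entropy, and the noise adds at most $k/2$ to the loss. The regret is at most

$$\tfrac32n\ln T+1+k\big(3+\tfrac12\ln(T/k)\big).\tag{3}$$

## 3 From Low Regret to a Statistical Test

Suppose that a linear function predicts the labels of a sample well, except on a few examples where its values are huge. These examples can conceal its advantage from any method that minimizes a convex loss. A small PST can cancel the huge values, provided that each example is tied to a context of its own. A learner with low regret must then match the advantage, although it does not know which examples are exceptional.

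Let $N=2^D$, and index a sample $(\mathbf a_{\mathbf u},b_{\mathbf u})\in\mathbb R^n\times\{\pm1\}$ by the strings $\mathbf u\in\{\pm1\}^D$. A random sample is *null* if its labels are independent uniform signs, independent of its vectors. A sample is *$(M,\eta)$-planted* if there are a vector $\mathbf v$ and a set $\mathcal E$ of at most $\eta N$ indices such that

$$\max_{\mathbf u}|\mathbf v\cdot\mathbf a_{\mathbf u}|\le M,\qquad \|\mathbf v\|\max_{\mathbf u}\|\mathbf a_{\mathbf u}\|\le N,$$

$$\sum_{\mathbf u\notin\mathcal E}b_{\mathbf u}\,\mathbf v\cdot\mathbf a_{\mathbf u}\ge N/2,\qquad\sum_{\mathbf u\notin\mathcal E}(\mathbf v\cdot\mathbf a_{\mathbf u})^2\le3N .$$

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $N\to\infty$, let $1/N\le\eta\le1$, and let $M$ be a positive integer with $\ln M=o(N)$. Put*

$$T=4M^2N+\log_2N+1,\qquad k=\eta N\log_2(8/\eta).$$

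*Suppose that an algorithm has regret at most $c_0N$ against $\mathcal H(n,k,1)$ over $T$ rounds. Then there is a test that accepts every $(M,\eta)$-planted sample with probability $1-o(1)$, and accepts a null sample with probability at most $0.1+o(1)$. The test runs the algorithm $T^2$ times and otherwise takes time polynomial in $n$ and $T$.*

*Proof.* Set

$$A=3000,\qquad m=4M^2,\qquad\delta=(A^3m)^{-1/2},\qquad S=mN,\qquad W=\delta^2S=N/A^3,$$

and let $c_0=1/(200A^3)$. Note that $\delta\le1/5$ and $\delta M\le1$.

*The test.* The first $D+1$ rounds have $\mathbf x_t=0$ and uniform labels. On each of the remaining $S$ rounds, put

$$\mathbf u_t=\mathbf y_{t-D}^{t-1},\qquad\sigma_t=y_{t-D-1},\qquad\mathbf x_t=\sigma_t\,\mathbf a_{\mathbf u_t}/\max_{\mathbf u}\|\mathbf a_{\mathbf u}\|,$$

with $0/0=0$. With probability $\delta$, set $y_t=\sigma_tb_{\mathbf u_t}$. Otherwise draw $y_t$ uniformly and call the round *fresh*. Run the algorithm $T^2$ times independently on this one stream. The *gain* of a run is $T\ell_0-\sum_t\ell(z_t,y_t)$. Accept if some gain exceeds $W/100$.

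For fixed labels $b$, the state $(\sigma_t,\mathbf u_t)$ is a Markov chain on $\{\pm1\}^{D+1}$. A fresh round preserves the uniform distribution. So does any other round, because $(\sigma,\mathbf u)\mapsto(\mathbf u,\sigma b_{\mathbf u})$ is a bijection. The state is therefore always uniform, even after conditioning on which rounds are fresh.

A run of $D+1$ fresh rounds makes the state independent of everything before the run. Let $\varepsilon_j$ be the probability that $j$ consecutive rounds contain no such run. Splitting them into blocks of length $D+1$ gives

$$\sum_{j\ge0}\varepsilon_j\le(D+1)(5/4)^{D+1}=O(\sqrt N).\tag{4}$$

*Planted samples.* Let $\gamma=\delta/6$ and $\mathbf w^\star=\gamma\mathbf v\max_{\mathbf u}\|\mathbf a_{\mathbf u}\|$. Let the internal nodes of $\mathcal T^\star$ be all suffixes of the strings in $\mathcal E$. The number of its leaves is at most

$$1+\sum_{j=0}^D\min\{2^j,\eta N\}\le k .$$

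Set $g^\star(\sigma\mathbf u)=-\gamma\sigma\,\mathbf v\cdot\mathbf a_{\mathbf u}$ for $\mathbf u\in\mathcal E$, and $g^\star=0$ on the other leaves. This hypothesis belongs to $\mathcal H(n,k,1)$. After the first $D+1$ rounds, its score is $h_t^\star=\gamma\sigma_t\,\mathbf v\cdot\mathbf a_{\mathbf u_t}$ if $\mathbf u_t\notin\mathcal E$, and zero otherwise.

By (P1), its gain on such a round is at least $X_t=y_th_t^\star/2-(h_t^\star)^2/4$. Since the state is uniform and $|h_t^\star|\le1$,

$$\mathbb EX_t\ge\frac{\gamma\delta}4-\frac{3\gamma^2}4=\frac{\delta^2}{48},\qquad\mathbb EX_t^2\le\delta^2 .$$

For $s<t$, condition on whether a fresh run occurs strictly between rounds $s$ and $t$. This changes the distribution of neither $X_s$ nor $X_t$, and a run makes them independent. Hence $|\mathrm{Cov}(X_s,X_t)|\le\varepsilon_{t-s-1}\delta^2$. By Eq. (4), the variance of $\sum_tX_t$ is $O(N^{3/2})$. The initial rounds cost only $O(D)$. Chebyshev's inequality now shows that $h^\star$ gains at least $W/50$ with probability $1-o(1)$.

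On such a stream the algorithm has expected gain at least $W/50-c_0N=3W/200$. Its cumulative loss is nonnegative and has mean at most $T$. By Markov's inequality, each run has loss at most one above this mean with probability at least $1/(T+1)$. The test therefore accepts with probability $1-o(1)$.

*Null samples.* Let $P$ be the distribution of $\mathbf y_1^T$, averaged over $b$, and let $U$ be the uniform distribution. Put $\hat b_t=\mathbb E[b_{\mathbf u_t}\mid\mathbf y_1^{t-1}]$. The relative entropy of a sign with mean $\mu$ with respect to a uniform sign lies between $\mu^2/2$ and $\mu^2$. The chain rule gives

$$\mathrm{KL}(P\,\|\,U)\le\delta^2\sum_t\mathbb E\,\hat b_t^2 .\tag{5}$$

Let $V_t$ count the earlier rounds $s$ with $\mathbf u_s=\mathbf u_t$. Given $b$ and the past, each value of the next symbol has probability at most $0.6$. Thus $\Pr(\mathbf u_{t-j}=\mathbf u_t)\le0.6^j$ for $j<D$. For $j\ge D$, distinguish whether rounds $t-j,\dots,t-D-1$ contain a fresh run. This gives $\Pr(\mathbf u_{t-j}=\mathbf u_t)\le1/N+\varepsilon_{j-D}\,0.6^D$. By Eq. (4),

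$$\mathbb EV_t\le\tfrac32+m+\tfrac54(D+1)(3/4)^D\le m+4\le2m .$$

We may generate the stream by drawing in advance, for each $\mathbf u$, a list of independent signs with mean $\delta b_{\mathbf u}$. These supply the successive values of $\sigma_ty_t$ on the visits to $\mathbf u$. Let $\hat b_{\mathbf u,j}$ be the conditional mean of $b_{\mathbf u}$ given the first $j$ entries of its list. Those entries carry at most $j\delta^2$ nats of information about $b_{\mathbf u}$, so $\mathbb E\,\hat b_{\mathbf u,j}^2\le2j\delta^2$.

The likelihood of the stream factorizes over $\mathbf u$, and therefore $\hat b_t=\hat b_{\mathbf u_t,V_t}$. Each pair $(\mathbf u,j)$ arises in this way at most once. Hence

$$\sum_t\mathbb E\,\hat b_t^2\le N\sum_{j<Am}2j\delta^2+\sum_t\Pr(V_t\ge Am)\le\frac SA+\frac{2S}A .$$

Eq. (5) now gives $\mathrm{KL}(P\,\|\,U)\le W/1000$.

Suppose the stream were drawn from $U$, with the inputs determined by the same rule. By (P2) every run would satisfy $\mathbb E\,e^{\text{gain}}\le1$, so the test would accept with probability at most $T^2e^{-W/100}$. The vectors and the coins of the algorithm are independent of $\mathbf y_1^T$ under both distributions. The data processing inequality therefore bounds the acceptance probability under $P$ by

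$$\frac{\mathrm{KL}(P\,\|\,U)+\ln2}{W/100-2\ln T}\le0.1+o(1).\qquad\square$$

To match Thm. 1 we need hard samples with $M=O(1/\eta)$. For such samples, $N$ equals $k^{2/3}T^{1/3}$ up to a logarithmic factor.

## 4 Lower Bounds for Efficient Learning of PSTs

We say that a test *distinguishes* two families of distributions if, for all sufficiently large sizes, it is correct with probability at least $2/3$ under each.

In the *noisy $r$-XOR* problem, a secret $\omega\in\{\pm1\}^d$ is drawn uniformly. Each example is a uniform tuple $(i_1,\dots,i_r)\in[d]^r$ with the label $\omega_{i_1}\cdots\omega_{i_r}$, flipped independently with probability $0.1$.

**Assumption 1.** *For every constant $r\ge3$ and $\varepsilon>0$, no polynomial-time test distinguishes $d^{r/2-\varepsilon}$ noisy $r$-XOR examples from examples with independent uniform labels.*

This assumption, also known as sparse LPN, goes back to Feige [12] and Alekhnovich [2]. Efficient tests are known from roughly $d^{r/2}$ examples onward [3]. Below that threshold, statistical-query and sum-of-squares algorithms provably fail [13, 17].

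**Theorem 2.** *Under Assumption 1 there is an absolute constant $c>0$ such that the following holds. For every $\rho\in(0,1/2]$ there is an $\varepsilon>0$ for which every efficient algorithm has regret at least*

$$c\,T\Big(\frac{\rho}{\ln(1/\rho)}\Big)^{2/3}$$

*against $\mathcal H(n,\rho T,1)$, for infinitely many pairs $(n,T)$ with $n\le T^{1-\varepsilon}$.*

*Proof.* Let $q=2^\nu\ge4$ be the smallest power of two with $\log_2(4q)\le2\rho q^3$. Then $q=O\big((\ln(1/\rho)/\rho)^{1/3}\big)$. Put $r=q-1$, and index the positions of an $r$-tuple by the nonzero elements of $\mathbb F_2^\nu$. For nonzero $\alpha\in\mathbb F_2^\nu$ let

$$H_\alpha=\{j\ne0:\langle\alpha,j\rangle=0\},\qquad|H_\alpha|=(r-1)/2 .$$

For $\zeta\in\{\pm1\}^r$, let $\chi(\zeta)=\prod_j\zeta_j$ be its parity, and let $\mathrm{syn}(\zeta)=\sum_{j:\zeta_j=-1}j\in\mathbb F_2^\nu$ be its Hamming syndrome. We have

$$\prod_{j\in H_\alpha}\zeta_j=\chi(\zeta)\prod_{j:\langle\alpha,j\rangle=1}\zeta_j=\chi(\zeta)\,(-1)^{\langle\alpha,\mathrm{syn}(\zeta)\rangle}.$$

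Summing over $\alpha$ gives

$$-\sum_{\alpha\ne0}\ \prod_{j\in H_\alpha}\zeta_j=\chi(\zeta)\big(1-q\cdot\mathbf 1[\mathrm{syn}(\zeta)=0]\big).\tag{6}$$

The left side has degree just below $r/2$. It equals parity except on a $1/q$ fraction of the cube, where its magnitude is $q-1$.

Take $N$ examples, where $N$ is the largest power of two not exceeding $d^{r/2-1/4}$. Introduce a coordinate for every pair consisting of a nonzero $\alpha$ and a tuple in $[d]^{H_\alpha}$. The dimension is $n=rd^{(r-1)/2}=O(Nd^{-1/4})$. Map the example $(i_j)_j$ to the indicator vector $\mathbf a$ of the $r$ coordinates $(\alpha,(i_j)_{j\in H_\alpha})$, and keep its label. Uniform labels give a null sample.

For noisy XOR labels, let $\mathbf v$ take the value $-\prod_{j\in H_\alpha}\omega_{i_j}$ on the coordinate $(\alpha,(i_j)_{j\in H_\alpha})$. Then $\mathbf v\cdot\mathbf a$ is given by Eq. (6) with $\zeta_j=\omega_{i_j}$. Let $\mathcal E$ contain the examples with zero syndrome.

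With probability $1-o(1)$ the average of the entries of $\omega$ is $o(1)$. Given such an $\omega$, examples fall in $\mathcal E$ independently with probability $1/q+o(1)$. Outside $\mathcal E$, the product $b\,\mathbf v\cdot\mathbf a$ is a sign with mean $0.8$, and $0.8(1-1/q)\ge0.6$. Also $\|\mathbf v\|\,\|\mathbf a\|=\sqrt{nr}\le N$. The sample is therefore $(q,2/q)$-planted with probability $1-o(1)$.

In Lemma 2 we have $4q^2N\le T\le5q^2N$ and $k=(2N/q)\log_2(4q)\le\rho T$. Moreover, $n\le T^{1-\varepsilon}$ for large $d$, with $\varepsilon$ depending only on $r$. By Assumption 1, the regret exceeds $c_0N\ge c_0T/(5q^2)$ for infinitely many $d$. $\square$

In the regime of Thm. 2 the term $n\ln T$ is $o(T)$. Thms. 1 and 2 thus place the best efficient regret per round between $\Omega\big(\rho^{2/3}/\ln^{2/3}(1/\rho)\big)$ and $O\big(\rho^{2/3}\ln^2(1/\rho)\big)$. By Eq. (3), unlimited time gives $O(\rho\ln(1/\rho))$. The weight vector holds a vanishing fraction of the parameters, yet it changes the exponent of the cost of learning the tree.

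The proof also applies to sparse regression in general. Lemma 2 uses the regret against $h^\star$ only. This hypothesis is linear in the $p=n+N$ features $(\mathbf x_t,\sigma_t\mathbf e_{\mathbf u_t})$, where $\mathbf e_{\mathbf u}$ is a standard basis vector, and it has at most $3p/q$ nonzero weights. Under Assumption 1, then, no efficient algorithm guarantees regret $c_0p/2$ against such predictors, however small the constant fraction of nonzero weights.

Since Thm. 2 keeps $T/k$ constant, it leaves room for a bound of the form $(n+k)\,\mathrm{polylog}\,T$. We exclude this using *learning parity with noise* (LPN). Here an example is a uniform $\zeta\in\{\pm1\}^d$, labeled by its parity on a uniform secret set $I\subseteq[d]$. The label is flipped with probability $0.1$. The best known running time is $2^{O(d/\log d)}$ [6].

**Theorem 3.** *Suppose that for some $\alpha\in(1/2,1)$, no test running in time $2^{d^\alpha}$ distinguishes LPN examples from uniformly labeled ones. Then for every $\kappa\in(0,2-1/\alpha)$, no efficient algorithm has regret $O\big((n+k)\exp(\ln^\kappa T)\big)$ against $\mathcal H(n,k,1)$ for all $n,k,T$.*

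*Proof.* We interpolate parity on the middle layers of the cube, as in [8, 4]. Choose $\beta\in(1/2,\alpha)$ with $\kappa<2-1/\beta$, and put $\Delta=\lceil d^\beta\rceil$. Let $f$ be the polynomial of degree at most $2\Delta$ that equals $(-1)^j$ at all integers $j$ within distance $\Delta$ of $\lfloor|I|/2\rfloor$. By Lagrange's formula, $|f|\le M:=(2\Delta+1)(2d)^{2\Delta}$ on $[0,d]$.

Let $\mathbf a$ list the multilinear monomials in $\zeta$ of degree at most $2\Delta$, so that $n\le(d+1)^{2\Delta}$. If $j(\zeta)$ counts the negative coordinates in $I$, then $f(j(\zeta))=\mathbf v\cdot\mathbf a$ for some $\mathbf v$. Parseval's identity gives $\|\mathbf v\|\le M$. By Hoeffding's inequality, $\mathbf v\cdot\mathbf a$ differs from the parity with probability at most $\eta/2$, where $\eta=4e^{-2\Delta^2/d}$.

Let $N$ be the smallest power of two that is at least $nM/\eta$. A sample of $N$ LPN examples is $(M,\eta)$-planted with probability $1-o(1)$. In Lemma 2 we have $\ln T=O(d^\beta\ln d)$, so an efficient algorithm yields a test running in time $2^{o(d^\alpha)}$. Furthermore,

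$$\frac{n+k}N\le\eta\log_2(16/\eta)=\exp\big(-\Omega(d^{2\beta-1})\big),\qquad\ln^\kappa T=o(d^{2\beta-1}).$$

The stated regret would be $o(N)$, and the test would succeed. $\square$

Our last result allows $T/k$ to be a power of $T$. It rests on a noisy, asymmetric version of the planted sparse vector problem, whose symmetric version is studied by Mao and Wein [20]. Fix $\beta\in(0,1/2)$, and put $\mu=N^{-\beta}$ and $n=\lceil N^{3/4+\beta/2}\rceil$. Draw a uniform unit vector $\boldsymbol\omega\in\mathbb R^n$. A *planted point* is standard Gaussian orthogonally to $\boldsymbol\omega$, and its independent coordinate along $\boldsymbol\omega$ is

$$Y=\sqrt\mu\,(1+\Gamma-\xi/\mu),\qquad\Gamma\sim N(0,1),\quad\xi\sim\mathrm{Bernoulli}(\mu),$$

with $\Gamma$ and $\xi$ independent. This coordinate has mean zero and variance one.

**Assumption 2.** *For every $\beta\in(0,1/2)$, no polynomial-time test distinguishes $N$ planted points from $N$ standard Gaussian points, as $N$ ranges over the powers of two.*

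**Theorem 4.** *Under Assumption 2, for every $\alpha\in(1/4,1)$ there is an $\varepsilon>0$ such that the following holds. For infinitely many triples $(n,k,T)$ with $k=T^{\alpha+o(1)}$, every efficient algorithm has regret against $\mathcal H(n,k,1)$ that is both*

$$\Omega\big(k^{2/3}T^{1/3}/\ln^{2/3}T\big)\qquad\text{and at least}\qquad(n+k)\,T^\varepsilon .$$

*The triples may depend on the algorithm.*

*Proof.* Choose $\beta$ with $\alpha=(1-\beta)/(1+2\beta)$. Multiply each point by an independent uniform sign $b$ to obtain $\mathbf a$, and use $b$ as its label. Gaussian points give a null sample.

For planted points take $\mathbf v=\boldsymbol\omega/\sqrt\mu$, so that $b\,\mathbf v\cdot\mathbf a=1+\Gamma-\xi/\mu$. Let $\mathcal E$ contain the points with $\xi=1$. With probability $1-o(1)$ the sample is $(\lceil2/\mu\rceil,2\mu)$-planted. In Lemma 2 we have $T=\Theta(N^{1+2\beta})$ and $k=\Theta(N^{1-\beta}\ln N)$, and the regret exceeds $c_0N$ infinitely often. Both claims follow. $\square$

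Assumption 2 is less established than the other two, so we record some evidence for it. Let $\psi_j$ be the orthonormal Hermite polynomials, and put $\kappa_j=\mathbb E\psi_j(Y)$. Then $\kappa_1=\kappa_2=0$. The variable $Y$ is a Gaussian smoothing of a standardized Bernoulli variable, and $|\psi_j(x)|\le(1+|x|)^j$. It follows that $|\kappa_j|\le2\mu(2/\sqrt\mu)^j$ for $j\ge3$.

The squared norm of the degree-$\Delta$ part of the likelihood ratio is the mean of $\big(\sum_j\kappa_j^2(\boldsymbol\omega\cdot\boldsymbol\omega')^j\big)^N$, truncated at degree $\Delta$, where $\boldsymbol\omega'$ is an independent copy of $\boldsymbol\omega$ [20]. Since $0\le\mathbb E(\boldsymbol\omega\cdot\boldsymbol\omega')^j\le(j/n)^{j/2}$, it is at most

$$\Big(1+\sum_{j=3}^\Delta\kappa_j^2(\Delta/n)^{j/2}\Big)^N=\exp\Big(O\big(\Delta^{3/2}N^{-(1-2\beta)/8}\big)\Big)=1+o(1)$$

for $\Delta=o(N^{(1-2\beta)/12})$. Polynomials of such degree therefore cannot separate the two distributions. This supports the assumption but does not prove it.

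Two questions remain open. We do not know whether the cube root can be beaten, at no extra cost in $n$, for trees with fewer than $T^{1/4}$ leaves. Also, the algorithm of Sec. 2 stores the entire past, and we do not know whether its guarantee is attainable with the self-bounded memory sought in [10].
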